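# Intermediate phases of approximation by deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks with $W$ real weights and a piecewise polynomial activation approximate $r$-smooth functions of $d$ variables with error at best $W^{-2r/d}$. With a periodic activation, the error decays faster than any power of $W$. We show that the whole range between these two behaviors is occupied. For every $\alpha\ge2$ we construct a monotone Lipschitz activation, arbitrarily close to ReLU, whose optimal error is $W^{-\alpha r/d}$ up to logarithmic factors, with no restriction on the weights. An intermediate phase also arises for simple activations. If a piecewise linear activation is homogeneous only under a discrete group of scalings, then the rate $3r/d$ is feasible and all rates above $4r/d$ are infeasible. The rate $3r/d$ is optimal if the weights are at most doubly exponential, or if only the biases depend on the target. The constructions store data in the orders of magnitude of successive signals. The lower bounds rest on the fact that each layer creates few independent orders of magnitude.

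## 1 Introduction

A richer activation function can make a neural network smaller. We ask which savings are possible. We measure them on the unit ball $F_{r,d}$ of functions of smoothness $r$ on $[0,1]^d$. A rate $p$ is *feasible* if networks $\widetilde f_W$ with $W$ weights achieve
$$\|f-\widetilde f_W\|_\infty=O(W^{-p})\quad\text{uniform over } f\in F_{r,d}.\tag{1}$$

Yarotsky [2] and Yarotsky and Zhevnerchuk [1] found the phase diagram of these rates for ReLU. The feasible region ends at $p=2r/d$, which is twice the classical rate. The factor 2 is achieved by bit extraction [5], and the VC-dimension bound of [4] shows that it cannot be exceeded. Later work sharpened the dependence on width and depth and treated other function spaces [7, 8, 9]. By [1], every nonlinear continuous piecewise polynomial activation has the same boundary.

At the other extreme, [1] shows that every rate is feasible once a periodic activation is available. The same holds for the floor function [11]. For some activations a network of fixed size achieves any accuracy [10, 12].

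Little is known between these extremes. For the standard sigmoid, [1] places the boundary between $2r/d$ and $4r/d$, which mirrors the gap between the VC bounds of [14] and [13]. Other tradeoffs have been obtained by changing the model, either by using trainable subnetworks as shared activations [15] or by limiting the weights of a superexpressive network [16]. To our knowledge, no fixed activation has been shown to have a finite boundary above $2r/d$. It was therefore conceivable that any activation which beats the ReLU exponent with unrestricted weights beats every exponent.

The two usual tools do not settle this. Covering number estimates need bounded weights. Algebraic and Pfaffian VC bounds need activations with finitely many oscillations.

**Contribution of this paper.** We determine all possible boundaries and describe a new phase.

- In Section 3 we show that the boundary is always a ray $p=\alpha(\sigma)r/d$, where $\alpha(\sigma)\in[2,\infty]$ depends only on the activation $\sigma$.
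- In Section 4 we study activations that oscillate once in each interval $[q^j,q^{j+1}]$. With them, $L$ layers can read any of $L^2$ bits from one weight, which gives the rate $3r/d$. For self-similar piecewise linear activations we prove $3\le\alpha(\sigma)\le4$. Under either of two mild restrictions, the rate $3r/d$ and its dependence on depth are optimal.
- In Section 5 we prove that **every value in $[2,\infty]$ equals $\alpha(\sigma)$ for some activation**. More precisely, for every $\gamma\ge1$ a small perturbation of ReLU has optimal error $(WL)^{-\gamma r/d}$, up to logarithms, with $W$ weights and $L$ layers.
- In Section 6 we compare how these networks store information.

We do not resolve the sigmoid problem of [1]. For self-similar activations with completely unrestricted weights, the gap between 3 and 4 also remains open.

## 2 Preliminaries

**Smooth functions.** As in [1], $F_{r,d}$ is the unit ball of the Hölder space $C^{\lceil r\rceil-1,\;r-\lceil r\rceil+1}([0,1]^d)$, where $r>0$.

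**Neural networks.** An architecture is a directed acyclic graph. A hidden unit applies its activation to an affine combination of its inputs, called its *pre-activation*. The output unit is affine. The *weights* are the connection coefficients and the biases. They are arbitrary real numbers unless stated otherwise. The *layer* of a unit is the length of the longest path leading to it.

Each hidden unit uses either ReLU, $x_+=\max(x,0)$, or a given function $\sigma$. These are the mixed networks of [1]. If $\sigma$ is continuous, piecewise linear and not affine, then on any bounded interval ReLU is an affine combination of two $\sigma$-units (cf. [3, Proposition 1]). For such $\sigma$, our rates also hold for networks that use $\sigma$ alone.

**Approximations.** Let
$$E_\sigma(W,L)=\inf_{\text{architecture}}\ \sup_{f\in F_{r,d}}\ \inf_{\text{weights}}\|f-\widetilde f\|_\infty,$$
where the architecture has at most $W$ weights and $L$ hidden layers. Put $E_\sigma(W)=E_\sigma(W,W)$. All bounds on $E_\sigma(W,L)$ below are for sufficiently large $W$ and for
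$$\log^2W\le L\le W.$$
Constants $c$, and constants in $O(\cdot)$, may depend on $r$, $d$ and $\sigma$.

**Tables.** An *$N$-table* is a one-input architecture such that, for every $b\in\{0,1\}^N$, some weight assignment gives output $b_i$ at each input $i=0,\dots,N-1$. Let $T_\sigma(N)$ be the least number of weights in an $N$-table.

## 3 The shape of the phase diagram

Define
$$\alpha(\sigma)=\liminf_{N\to\infty}\frac{\log N}{\log T_\sigma(N)}.$$
ReLU bit extraction [5, 2] gives $T_\sigma(N)=O(\sqrt N)$, so $\alpha(\sigma)\ge2$.

**Theorem 3.1.** *For every $\sigma$, $r$ and $d$, the rates $p<\alpha(\sigma)r/d$ are feasible and the rates $p>\alpha(\sigma)r/d$ are infeasible.*

The proof, in Appendix A, combines known constructions. It converts an $N$-table into an approximation with error of order $N^{-r/d}$, and conversely. The rest of the paper is therefore about tables.

## 4 The log-periodic phase

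Call $\sigma$ *geometrically oscillating* if, for some $q>1$, a function of the form $\psi(x)=c_1\sigma(\pm x)+c_2x+c_3$ satisfies
$$\psi\big([q^j,q^{j+1}]\big)\supset[0,1],\qquad j=0,1,2,\dots\tag{2}$$
The analytic function $\sin\log(1+x^2)$ is an example. So is rounding to a fixed number of significant binary digits, with unbounded exponent.

**Theorem 4.1** (The cubic rate). *If $\sigma$ is geometrically oscillating, then*
$$E_\sigma(W,L)\le c\,(WL^2)^{-r/d},\qquad\text{and in particular}\qquad E_\sigma(W)\le c\,W^{-3r/d}.$$
*In the approximating networks only the biases depend on $f$, and all weights have absolute value at most $\exp(4^L)$.*

Thus a rate $p\in(r/d,3r/d]$ is reached at depth $L\sim W^{(pd/r-1)/2}$. For example, the best ReLU rate $2r/d$ is reached with only $\sqrt W$ layers.

*Sketch of proof.* Take $C=q^{2^{L+1}}$. By (2), the interval $[0,C]$ contains $2^L$ separated intervals $I_n=[q^{2n},q^{2n+1}]$, and the image of each under $x\mapsto C\psi(x)$ covers all of them. A suitable starting point therefore visits any prescribed sequence $I_{n_1},\dots,I_{n_L}$. Each step costs $O(1)$ weights and exposes a new $L$-bit integer, as the order of magnitude of the signal.

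Decoding one such integer takes $O(L)$ layers, by binary search on the logarithmic scale. The network decodes only the integer it needs. It can thus read any of $L^2$ bits from the starting point in $O(L)$ layers, and it can choose among about $W$ starting points. Details are in Appendix B. $\square$

To see that this phase can have a finite boundary, we consider a class of activations close to ReLU. Call a continuous $\sigma$ *self-similar* if, for some $q>1$,
$$\sigma(qx)=q\sigma(x)\quad\text{for all }x\in\mathbb R,$$
and $\sigma$ has finitely many linear pieces on $[1,q]$ and on $[-q,-1]$. A monotone example is
$$\sigma(x)=x_++\tfrac12\operatorname{dist}\big(x_+,2^{\mathbb Z}\big).$$

A self-similar activation is either linear on both half-lines, like ReLU, or geometrically oscillating. Indeed, after reflecting $x$ if necessary, suppose that $\varphi(x)=\sigma(x)-\sigma(1)x$ is nonzero at some $x_0\in(1,q)$. Since $\varphi(q^j)=0$ and $\varphi(q^jx_0)=q^j\varphi(x_0)$, the function $\psi=\varphi/\varphi(x_0)$ satisfies (2).

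**Theorem 4.2** (Limits of the log-periodic phase). *Let $\sigma$ be self-similar.*

1. *With unrestricted weights, $E_\sigma(W)\ge c\,(W^4\log^3W)^{-r/d}$.*
2. *If only the biases may depend on $f$, the error is at least $c\,(WL^2\log W)^{-r/d}$, whatever the magnitude of the weights.*
3. *If all weights may depend on $f$ but have absolute value at most $\exp(4^L)$, the error is at least $c\,(WL^2)^{-r/d}$.*

**Corollary 4.3.** *A self-similar activation that is not linear on both half-lines has $3\le\alpha(\sigma)\le4$.*

The proof of statement 1 does not use continuity, so the corollary also holds for floating-point rounding with unbounded exponent. The real field with a predicate for $2^{\mathbb Z}$ was studied by van den Dries [17]. Finiteness of VC dimensions in that structure follows from [18]. Statement 1 requires a polynomial bound on their growth.

*Sketch of proof of Theorem 4.2.* Once the exponents $\lfloor\log_q|y|\rfloor$ of the pre-activations $y$ are fixed, the network is piecewise polynomial in its weights. These exponents are unbounded integers, so we cannot enumerate them.

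However, any $m\sim W\log W$ pre-activations in a layer have $2^m$ subproducts. A dimension count shows that these are linearly dependent, with coefficients that involve only earlier layers. The two largest terms of a vanishing sum are comparable, which gives a linear equation among the exponents. Hence each layer introduces fewer than $m$ new integer unknowns. We count the possible equations and comparisons without ever specifying the unknowns. Details are in Appendix C. $\square$

Geometric spacing is critical, in the sense that denser oscillation makes every rate feasible. The following is a variant of the dichotomy-based lookup of [1].

**Proposition 4.4.** *Let $\psi(x)=c_1\sigma(\pm x)+c_2x+c_3$ be continuous. Suppose that $\psi([x_j,x_{j+1}])\supset[0,1]$ for a sequence $x_j\uparrow\infty$ with $x_{j+1}/x_j\to1$. Then $T_\sigma(N)=O(\log N)$, so $\alpha(\sigma)=\infty$.*

*Proof.* We construct a network with $O(K)$ weights whose inputs are $K$ address bits and a number $z$. Every table of length $2^K$ will be realized for all $z$ in some open subinterval of $(1,2)$. For $K=0$, use a steep ramp at $3/2$.

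For the induction step, choose $C$ so large that $CI$ contains some $[x_j,x_{j+1}]$ for each of the finitely many intervals $I$ of the previous step. Depending on the new address bit, pass either $z$ or $1+\psi(Cz)$ to the previous network. ReLUs make this selection exactly when both values lie in $[1,2]$. If the two halves of a table have intervals $I_0$ and $I_1$, then $\{z\in I_0:1+\psi(Cz)\in I_1\}$ is open and nonempty, as required. Finally, $O(K)$ weights extract the address bits from an integer input. $\square$

## 5 Every boundary occurs

For a set $S$ of positive multiples of 4 and a rational $\eta\in(0,1]$, let
$$\sigma_S(x)=x_++\eta\sum_{p\in S}\big(1-|x-p|\big)_+.\tag{3}$$
This function is nondecreasing, piecewise linear and $(1+\eta)$-Lipschitz. It differs from ReLU by at most $\eta$.

**Theorem 5.1** (All phase boundaries). *For every real $\gamma\ge1$ and rational $\eta\in(0,1]$ there is a set $S$ such that $\sigma=\sigma_S$ satisfies, for all $r$ and $d$,*
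$$(WL)^{-\gamma r/d}\log^{-c}W\;\le\;E_\sigma(W,L)\;\le\;(WL)^{-\gamma r/d}\log^cW.$$
*In particular, $\alpha(\sigma)=2\gamma$.*

The case $\gamma=1$ is the ReLU diagram. The theorem dilates this diagram along the rate axis by an arbitrary factor, and the depth requirements move with it. Rates below $\gamma r/d$ are feasible at polylogarithmic depth. A rate $p\in(\gamma r/d,2\gamma r/d)$ requires depth $W^{pd/(\gamma r)-1}$, up to logarithms. Rates above $2\gamma r/d$ are infeasible at any depth and with any real weights.

Together with Proposition 4.4, this shows that the set of values of $\alpha(\sigma)$ is exactly $[2,\infty]$.

*Sketch of proof.* Take a very rapidly increasing sequence $\tau_1,\tau_2,\dots$ and a hypergraph on the vertices $1,2,\dots$. Place a bump at each $\tau_v$, and at $\sum_{v\in h}\tau_v$ for each edge $h$. We choose the hypergraph so that any $D$ vertices span $O(D^\gamma)$ edges, and so that it contains every finite hypergraph satisfying this bound.

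The iteration used for Theorem 4.1 stores about $L$ of the numbers $\tau_v$ in one weight. A network can therefore name $D\approx WL$ vertices. It tests whether some of them form an edge by evaluating $\sigma$ at their sum. A suitable choice of vertices then encodes about $D^\gamma$ bits.

Conversely, $W+1$ polynomials in $W$ weights are algebraically dependent. They cannot take $W+1$ new orders of magnitude that are very far apart. So each layer reaches only $O(W)$ new vertices, over all inputs together. The network learns essentially nothing from the activation beyond the hypergraph induced on these $O(WL)$ vertices. Details are in Appendix D. $\square$

## 6 Distribution of information in the network

| Activation | ReLU | Self-similar, oscillating | Theorem 5.1 | Sine |
|---|---|---|---|---|
| Boundary $\alpha$ | $2$ | in $[3,4]$ | $2\gamma$ | $\infty$ |
| Table length achieved | $WL$ | $WL^2$ | $(WL)^\gamma$ | $2^{cL}$ |
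| One decoding step returns | a bit | an order of magnitude | a vertex | half of the table |

*Table 1: Approximation modes with $W$ weights and $L$ layers, ignoring logarithmic factors.*

In the ReLU construction of [1], the digits of a weight are read in order, and each step passes one bit. In the periodic construction, each step passes half of the remaining data. The log-periodic construction has two levels of addressing: a step passes a block of $L$ bits, and a block is then read bit by bit. Theorem 4.2 shows that this nesting cannot be continued indefinitely.

The gain is expensive in precision. A starting point in Theorem 4.1 carries $L^2$ bits about $f$, but the construction specifies it to about $L2^L$ digits.

## 7 Discussion

There is no gap between the ReLU phase and the phase in which all rates are feasible. Monotonicity, Lipschitz continuity and closeness to ReLU place no constraint on the boundary. Replacing the scale invariance of ReLU by invariance under a discrete group already moves the boundary to at least $3r/d$.

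We conjecture that $\alpha(\sigma)=3$ in Corollary 4.3. By Theorem 4.2, a faster rate would need both $f$-dependent connection coefficients and weights larger than $\exp(4^L)$. We also do not know whether a real analytic activation can have a finite boundary above $2r/d$. The function $\sin\log(1+x^2)$ is a candidate, since it has $\alpha\ge3$.

All our results concern exact real arithmetic. They describe what networks can express and do not give numerically stable methods.

## Appendix A. Theorem 3.1: proof and common tools

We use two exact ReLU operations throughout. A ramp made of two ReLUs computes a threshold function outside a prescribed gap. For $x\in[0,C]$ and an integer $k$, the expression $(x-C|k|)_+$ equals $x$ if $k=0$ and vanishes otherwise. In particular, a bounded signal can be multiplied by a bit exactly.

### A.1 Tables and approximations

The next lemma uses a multilevel expansion as in [8] and the median technique of [7, 8, 9].

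**Lemma A.1.** *Let $J\ge1$. Suppose that for $j=0,\dots,J$ there is a $2^{jd}$-table with $W_j$ weights and at most $\Lambda$ layers. Then $F_{r,d}$ is approximated with error $O(2^{-Jr})$ using $O(\sum_jW_j+J^2)$ weights and $\Lambda+O(J)$ layers. The weights outside the tables do not depend on $f$ and are bounded by $2^{O(J)}$.*

*Proof.* Extend $f$ to $\mathbb R^d$ with Hölder norm $O(1)$. Put $\delta=2^{-J}/(2d+1)$. For $\nu=0,\dots,2d$, use the coordinates
$$u=x/2+\nu\delta(1,\dots,1)\in[0,1)^d.$$
Call $u$ *good* if none of its coordinates lies in an interval $(k2^{-J}-\delta,k2^{-J})$ with $k\in\mathbb Z$. For fixed $x$, each coordinate excludes at most one $\nu$, so at least $d+1$ values of $\nu$ are good. It suffices to approximate $g(u)=f(x)$ at good points for each $\nu$. The median of the $2d+1$ results, which a fixed ReLU network computes, is then accurate everywhere.

For each dyadic cube $Q$ of level $j\le J$, let $T_Q$ be the Taylor polynomial of $g$ of degree $\lceil r\rceil-1$ at the corner $u_Q$. Define polynomials $P_Q$ recursively. Let $P'$ be the polynomial of the parent cube, with $P'=0$ at the root. Expand $T_Q-P'$ in the local variable $2^j(u-u_Q)$, round its coefficients to multiples of $2^{-jr}$, and add the result to $P'$.

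Then $\sup_Q|g-P_Q|=O(2^{-jr})$, with a constant independent of $P'$. It follows that $\sup_Q|T_Q-P'|=O(2^{-jr})$. Hence the rounded coefficients are $2^{-jr}$ times integers of size $O(1)$. At level $j$ they can be stored in $O(1)$ copies of the $2^{jd}$-table.

At a good point, $O(J)$ ramps compute the first $J$ binary digits of each coordinate. These give the index of the cube and the local variable at every level. Each local monomial is computed within $2^{-Jr}$ using $O(J)$ weights and layers [3, Proposition 3]. We multiply the monomials by the retrieved bits and add the results with the appropriate fixed coefficients. $\square$

**Lemma A.2.** *There is $c_0>0$ such that any architecture approximating $F_{r,d}$ with error less than $c_02^{-Jr}$ becomes a $2^{Jd}$-table after adding $O(J)$ weights and layers. The added weights are fixed and bounded by $2^{O(J)}$.*

*Proof.* Let $x_i$ be the centers of the dyadic cubes of level $J$. Let $\phi$ be smooth and supported in $(-\frac12,\frac12)^d$, with $\phi(0)=1$. For small $c_0$, all the functions
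$$3c_02^{-Jr}\sum_ib_i\,\phi\big(2^J(x-x_i)\big),\qquad b_i\in\{0,1\},$$
lie in $F_{r,d}$. Compute $x_i$ from the binary digits of $i$, apply the approximating network, and finish with a ramp. $\square$

*Proof of Theorem 3.1.* If $0<\alpha'<\alpha(\sigma)$, then $T_\sigma(N)=O(N^{1/\alpha'})$, and Lemma A.1 gives the rate $\alpha'r/d$. If $p>0$ is feasible, Lemma A.2 gives $T_\sigma(2^{Jd})=O(2^{Jr/p})$. Since $T_\sigma$ is nondecreasing, $\alpha(\sigma)\ge pd/r$. $\square$

### A.2 Counting sign patterns

We use Warren's theorem [20] in the form that includes zero signs (see [4]). A family of $M$ real polynomials of degree at most $\Delta\ge1$ in $n$ variables has at most
$$(22\Delta M)^n\tag{4}$$
sign vectors in $\{-,0,+\}^M$. The following consequence is standard [5, 6].

**Lemma A.3.** *Consider an architecture with $W$ weights and $L$ layers whose activations have at most $M$ linear pieces. On $N$ fixed inputs, its output thresholded at $1/2$ has at most $2^{O(WL\log(NWM))}$ patterns.*

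*Proof.* Fix the pieces used by all earlier layers on all inputs. The pre-activations of the next layer are then polynomials of degree at most $L+1$ in the weights. Their pieces are determined by $O(NWM)$ signs. Apply (4) to each layer and to the output, and multiply the bounds. $\square$

## Appendix B. Theorem 4.1: proof details

The following lemma is also used in Appendix D.

**Lemma B.1** (Storing a sequence of intervals). *Let $\psi$ be computed with $O(1)$ weights. Let $\mathcal I$ be a family of intervals $I\subset[0,C]$ with $\psi(I)\supset[0,1]$. For any $A,\Lambda\ge1$ there is an architecture with $O(A+\Lambda)$ weights and $O(\Lambda)$ layers with the following property. For every array $I_{a,j}\in\mathcal I$, where $0\le a<A$ and $0\le j<\Lambda$, suitable biases make the output at input $(a,j)$ lie in $I_{a,j}$.*

*Proof.* For each $a$, choose $x_{a,\Lambda-1}\in I_{a,\Lambda-1}$. Going backwards, choose $x_{a,j}\in I_{a,j}$ with $C\psi(x_{a,j})=x_{a,j+1}$. The network first computes
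$$x_{a,0}=\sum_{a'<A}\big(x_{a',0}-C|a-a'|\big)_+,$$
in which the numbers $x_{a',0}$ are biases. It then applies $C\psi$ repeatedly and outputs $\sum_{j'<\Lambda}(x_{a,j'}-C|j-j'|)_+$. $\square$

**Lemma B.2.** *If (2) holds, there is an $A\Lambda^2$-table with $O(A+\Lambda)$ weights and $O(\Lambda)$ layers.*

*Proof.* Write the input as $i=a\Lambda^2+j\Lambda+\nu$ with $0\le j,\nu<\Lambda$. A piecewise linear function with $O(A)$ pieces computes $a$. Another, with $O(\Lambda)$ pieces, then computes $j$, and hence $\nu$.

Let $n_{a,j}<2^\Lambda$ be the integer whose $\nu$th binary digit is $b_i$. Put
$$I_n=[q^{2n},q^{2n+1}],\qquad C=q^{2^{\Lambda+1}}.$$
Lemma B.1 produces a signal $z\in I_{n_{a,j}}$.

We recover the digits $\beta_\mu$ for $\mu=\Lambda-1,\dots,0$. Suppose that $z\in I_n$ with $n<2^{\mu+1}$, and let $Q=q^{2^{\mu+1}}$. If $n\ge2^\mu$ then $z\ge Q$, and otherwise $z\le Q/q$. So a ramp computes $\beta_\mu$ exactly. Replace $z$ by
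$$z-(1-Q^{-1})\big(z-C(1-\beta_\mu)\big)_+=zQ^{-\beta_\mu}\in I_{n-2^\mu\beta_\mu}$$
and continue. Finally, output $\sum_\mu(\beta_\mu-|\nu-\mu|)_+$. $\square$

*Proof of Theorem 4.1.* Let $\Lambda=\lfloor c_1L\rfloor$, and let $J$ be maximal with $2^{Jd}\le c_2WL^2$. At level $j$, use Lemma B.2 with
$$\Lambda_j=\min\big(\Lambda,\lceil2^{jd/3}\rceil\big),\qquad A_j=\lceil2^{jd}/\Lambda_j^2\rceil.$$
Then $W_j=O(2^{jd}/\Lambda^2+2^{jd/3})$. Lemma A.1 gives error $O((WL^2)^{-r/d})$ with
$$O\big(2^{Jd}/\Lambda^2+2^{Jd/3}+J^2\big)\text{ weights and }O(\Lambda+J)\text{ layers}.$$
Choose $c_1$ and then $c_2$ small enough. Since $J=O(\log W)$ and $\log^2W\le L\le W$, these counts are at most $W$ and $L$. Only the biases in Lemma B.1 depend on $f$. All weights are at most $q^{O(2^\Lambda)}W^{O(1)}\le\exp(4^L)$. $\square$

## Appendix C. Theorem 4.2: proof details

Fix an architecture with $W$ weights and $L\le W$ layers, and the inputs $0,\dots,N-1$ with $N\le W^5$. We bound the logarithm of the number of patterns of the output thresholded at $1/2$. The bounds for the three statements are
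$$O(W^4\log^3W),\qquad O(WL^2\log W),\qquad O(WL^2).\tag{5}$$
An $N$-table has $2^N$ patterns. The theorem therefore follows from Lemma A.2, with $N=2^{Jd}$ comparable to a sufficiently large multiple of the relevant bound.

### C.1 Describing a computation

A *site* $s$ is a pair consisting of an input and a hidden unit. There are $W^{O(1)}$ sites. For a weight vector $w$, let $y_s$ be the pre-activation at $s$. If $y_s\ne0$, define its *exponent* and *scale* by
$$e_s=\lfloor\log_q|y_s|\rfloor,\qquad t_s=q^{e_s}.$$

Let $\mathcal B$ consist of $0,\pm1,\pm q$ and the breakpoints of $\sigma$ in $\pm[1,q]$. The *type* of $s$ records whether $y_s=0$ and, if not, the position of $y_s/t_s$ relative to $\mathcal B$. Given the type, the output of the unit is a known linear combination of $y_s$ and $t_s$. This holds for ReLU units too. So, given the types in earlier layers,
$$y_s=Y_s(w,t)\tag{6}$$
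for a known polynomial $Y_s$. It has degree at most $W+1$ in $w$, and it is affine in at most $W$ earlier scales.

We count patterns through a protocol. A sender knows $w$ and transmits messages from which a receiver deduces the pattern. An object is *known* if it is determined by the architecture and the previous messages, and all choices of known objects follow fixed rules. Each message is an element of a known finite set, preceded by $O(1)$ bits giving its kind. It suffices to bound the total length.

Before each layer, the sender holds a vector $z\in\mathbb Z^n$ of selected earlier exponents. **This vector is never transmitted.** The receiver knows:

- the types of all earlier sites;
- for each earlier nonzero site, a formula $e_s=\langle a_s,z\rangle+o_s$ with $a_s\in\mathbb Z^n$, $\|a_s\|_1\le H$ and $o_s\in\mathbb Z$;
- an affine subspace $\mathcal A\subset\mathbb R^n$ containing $z$.

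Initially $n=0$ and $H=1$. We use two procedures.

**Finding dominant terms.** Suppose that the current knowledge determines a family of at most $P$ functions on $\mathcal A$. Each is a sum of at most $M$ terms $cq^{\langle a,z\rangle}$, with $a\in\mathbb Z^n$ and $\|a\|_1\le H'$. Within each function, merge terms whose ratio is constant on $\mathcal A$, and discard zero terms.

Suppose that, at the true $z$, two terms of one function have absolute values within a factor $2M$ of each other. Let $a,a'$ be their vectors. Then the integer $\langle a-a',z\rangle$ lies in a known interval of length $2\log_q(2M)$. The sender names the function, the two terms and this integer, using
$$O(\log(2PM))\text{ bits}.\tag{7}$$
This *equation message* replaces $\mathcal A$ by a proper affine subspace. We then restart the procedure with the family determined by the new $\mathcal A$. The codimension of $\mathcal A$ never decreases during the protocol. Hence the total number of equation messages is at most the final value of $n$.

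When no such pair remains, every function that is not identically zero on $\mathcal A$ has a unique largest term at $z$. Its value is within a factor 2 of that term. The sender transmits only the sum of the vectors $a$ of all these largest terms, using
$$O(n\log(2PH'))\text{ bits}.\tag{8}$$

This sum determines every largest term. Indeed, suppose that terms with vectors $a$ and $a'$ are uniquely largest in the same function at points $z$ and $z'$, respectively. Adding the logarithms of the two inequalities gives $\langle a-a',z-z'\rangle\ge0$, with strict inequality unless $a=a'$. If the sums over all functions agree, none of these inequalities is strict.

**Completing a layer.** The sender names a set $B$ of nonzero sites in the current layer and appends their exponents to $z$. The subspace $\mathcal A$ becomes $\mathcal A\times\mathbb R^B$.

Suppose that the receiver now knows a list of $\Gamma$ integer forms $\langle a,z\rangle+o$, with $\|a\|_1\le H$ for an updated $H$. Suppose also that the exponent of every nonzero current site is the value of some form in the list. The sender transmits the signs of all the quantities
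$$y_s-\beta q^{\langle a,z\rangle+o},\qquad\beta\in\mathcal B.$$
These signs identify each type and a valid formula for each exponent.

Put $\xi_j=q^{z_j}$. By (6), after multiplication by $(\xi_1\cdots\xi_n)^H$, the displayed quantities are known polynomials in $(w,\xi)$ of degree $O(W+(n+1)H)$. By (4), the message takes
$$O\big((n+W)\log((n+1)W\Gamma H)\big)\text{ bits}.\tag{9}$$
After the last layer, the pattern of the output is sent in the same way.

### C.2 Statement 1

Let $m=\lceil c_*W\log W\rceil$, with $c_*$ so large that
$$\big(m(W+1)+1\big)^W<2^{m/2}.\tag{10}$$
If the current layer has fewer than $m$ sites, put all its nonzero sites in $B$ and complete the layer. Otherwise we use the following lemma, in which the earlier scales are regarded as functions on $\mathcal A$.

**Lemma C.1.** *For each set $J$ of $m$ current sites there are functions $R_{J,U}$ on $\mathcal A$, indexed by $U\subset J$ and not all zero, such that*
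$$\sum_{U\subset J}R_{J,U}\prod_{s\in U}Y_s=0\quad\text{identically on }\mathbb R^W\times\mathcal A.\tag{11}$$
*Each $R_{J,U}$ is a sum of at most $2^{5mW}$ terms $cq^{\langle a,z\rangle}$ with $a\in\mathbb Z^n$ and $\|a\|_1\le10mWH$.*

*Proof.* The polynomials $Y_s$ with $s\in J$ involve at most $mW$ scales. Let $V_j$ be the space of functions on $\mathcal A$ given by polynomials of degree at most $jm$ in these scales. Then $\dim V_0=1$, and
$$\dim V_{10W}\le\binom{11mW}{mW}\le(11e)^{mW}<2^{5mW}.$$
Hence $\dim V_{j+1}\le2^{m/2}\dim V_j$ for some $j<10W$.

Let $\Pi$ be the space of polynomials in $w$ of degree at most $m(W+1)$. The left side of (11) defines a linear map $V_j^{2^m}\to V_{j+1}\otimes\Pi$. By (10), its target has dimension less than $2^m\dim V_j$, so it has a nonzero kernel. The binomial coefficient above also bounds the number of terms. $\square$

Find dominant terms for the family of all $R_{J,U}$, choosing the family anew whenever $\mathcal A$ changes. Here $\log P=O(m\log W)$, $\log M=O(mW)$ and $H'=10mWH$. At the end, each $R_{J,U}$ is either identically zero on $\mathcal A$ or, at the true $z$, within a factor 2 of a known nonzero term $c_Uq^{\langle a_U,z\rangle}$.

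Suppose that all sites in $J$ are nonzero. At the true $(w,z)$, the sum (11) has a nonzero summand and equals zero. Its two largest summands, indexed by $U\ne U'$, are therefore within a factor $2^m$ in absolute value. Taking logarithms gives
$$\sum_{s\in U}e_s-\sum_{s\in U'}e_s=\langle a_{U'}-a_U,z\rangle+o,\tag{12}$$
where $o$ is an integer within $O(m)$ of the known number $\log_q|c_{U'}/c_U|$.

The receiver lists all equations of the form (12), over all $J$, $U\ne U'$ and all such $o$. There are $2^{O(m\log W)}$ of them. The *support* of an equation is the nonempty set $U\triangle U'$, on which its coefficients are $\pm1$.

The sender chooses a maximal set $B$ of nonzero current sites that contains the support of no true listed equation. By the preceding argument, $|B|<m$. For any other nonzero site $s$, the set $B\cup\{s\}$ contains the support of a true equation, and that equation involves $s$. Solving for $e_s$ expresses it as an integer form in the enlarged vector $z$. So the layer can be completed with
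$$\log\Gamma=O(m\log W),\qquad H_{\rm new}=20mWH+m.$$

Throughout the protocol we have $n\le Wm$ and $\log H=O(W\log W)=O(m)$. By (7), all equation messages together take $O(W^2m^2)$ bits. In each layer, naming $B$ and sending (8) and (9) take $O(Wm^2\log W)$ bits. The total is
$$O(W^2m^2\log W)=O(W^4\log^3W).\qquad\square$$

### C.3 Statement 2

Now the connection coefficients are known, and $w$ is the vector of biases. Equation (6) becomes
$$y_s=\langle g_s,w\rangle+\ell_s(t),$$
with a known vector $g_s$ and a known affine function $\ell_s$. We will keep $H=1$.

In the current layer, choose a set $B_0$ of zero sites whose vectors form a basis of $\operatorname{span}\{g_s:y_s=0\}$. Extend it by a set $B$ of nonzero sites to a basis of the span of all the $g_s$. Among such extensions, choose one that maximizes
$$\frac{|\det(g_b)_{b\in B_0\cup B}|}{\prod_{b\in B}|y_b|},$$
where the determinant is taken in fixed coordinates on that span. The sender names $B_0$ and $B$ using $O(W\log W)$ bits.

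For a nonzero site $s$, write $g_s=\sum_{b\in B_0\cup B}c_{sb}g_b$. The coefficients are known. Exchanging $b\in B$ for $s$ shows, by maximality, that $|c_{sb}y_b|\le|y_s|$. Moreover,
$$y_s=\sum_{b\in B}c_{sb}y_b+R_s,\qquad R_s=\ell_s-\sum_{b\in B_0\cup B}c_{sb}\ell_b.$$
It follows that $|y_s|$ is within a factor $W+1$ of the largest of $|R_s|$ and the numbers $|c_{sb}y_b|$, $b\in B$.

Each $R_s$ is a known function on $\mathcal A$ with at most $n+1$ terms. Find dominant terms for these functions. Then $e_s$ is within $O(\log W)$ of one of at most $W+1$ known expressions. Each expression is a constant, or a constant plus one coordinate of the enlarged $z$. So the layer can be completed with $\Gamma=W^{O(1)}$ and $H=1$.

Here $n\le WL$. By (7)–(9), the total length is $O(WL^2\log W)$. $\square$

### C.4 Statement 3

Let $V=\exp(4^L)$. The activation is Lipschitz and $\sigma(0)=0$. So, for a suitable constant $c$, all pre-activations are bounded by $R=N(cWV)^{L+1}$.

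Put $\rho=(cWV)^{-L-2}$, and replace $\sigma$ by its linear interpolants on $[-\rho,0]$ and $[0,\rho]$. This changes $\sigma$ by $O(\rho)$. For large $c$, it changes the network output by less than $1/4$. In particular, it preserves the thresholded pattern of every table assignment, and only these patterns need to be counted.

On $[-R,R]$, the modified activation has $O(\log(R/\rho))=2^{O(L)}$ pieces. Since $L\ge\log^2W$, Lemma A.3 gives the last bound in (5). $\square$

## Appendix D. Theorem 5.1: proof details

### D.1 The activation

Let $k=\lceil2\gamma\rceil$. Call a $k$-uniform hypergraph *sparse* if, for every $D$, any $D$ vertices contain at most $30kD^\gamma$ edges. Since $\gamma\ge1$, disjoint unions of sparse hypergraphs are sparse. Let $G$ be the disjoint union of one copy of each finite sparse hypergraph, with vertices numbered $1,2,\dots$.

Let $\tau_1=4<\tau_2<\cdots$ be multiples of 4 with $\tau_v>4\tau_{v-1}$. Their growth will be specified in Section D.3. Define
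$$S=\{\tau_v:v\ge1\}\cup\Big\{\sum_{v\in h}\tau_v:h\text{ is an edge of }G\Big\},\qquad\sigma=\sigma_S.$$
Distinct finite sets of vertices have distinct sums. So each $p\in S$ has a well-defined *support*, which is a single vertex or an edge.

The function $\chi(x)=(\sigma(x)-x_+)/\eta$ is computed with $O(1)$ weights. At the sum of $k$ distinct numbers $\tau_v$, it equals 1 if the corresponding vertices form an edge, and 0 otherwise.

### D.2 The upper bound on the error

**Lemma D.1.** *For every $n\ge2$ there is a sparse $k$-partite hypergraph with parts of size $n$ and with $m=\lfloor n^\gamma\rfloor$ edges.*

*Proof.* Choose $m$ independent uniform tuples in $\{1,\dots,n\}^k$. Two of them coincide with probability at most $m^2/(2n^k)\le1/2$.

Sparsity is automatic for $D\ge n$. For $1\le D<n$, put $t=\lceil30kD^\gamma\rceil\ge D$. A fixed set of $D$ vertices contains a random tuple with probability at most $(D/n)^k$. Since $k\ge\gamma+1$, the probability that some such set contains at least $t$ tuples is at most
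$$\Big(\frac{ekn}D\Big)^D\Big(\frac{em}t\Big(\frac Dn\Big)^k\Big)^t\le\Big(\frac{ekn}D\Big)^D\Big(\frac{eD}{30kn}\Big)^t\le\Big(\frac{e^2}{30}\Big)^D<4^{-D}.$$
The total failure probability is less than $1/2+1/3$. $\square$

The network cannot store this random list of edges. We therefore arrange the data in a linked tree, whose links are read from the activation.

**Lemma D.2.** *Let $n\ge4$ be a power of two, and suppose that $A\Lambda\ge2k^2n\log_2n$. Then there is an $N$-table with $N\ge n^\gamma/8$ that has $O((A+\Lambda)\log^2n)$ weights and $O(\Lambda\log n)$ layers.*

*Proof.* Let $N$ be the largest power of two with $2N\le m$. Take a complete binary tree with $N$ leaves. Give its nodes distinct *addresses* $(v_1,\dots,v_k)$ from the edges of Lemma D.1. Each node has a *record* of $\ell=2k\log_2n$ bits. The record of an internal node lists the addresses of its two children. The record of the $i$th leaf is the table bit $b_i$, padded with zeros.

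Form a hypergraph on the vertices $(j,u,v)$, where $j\le\ell$, $u\le k$ and $v\le n$. Include the edge $\{(j,1,v_1),\dots,(j,k,v_k)\}$ exactly when $(v_1,\dots,v_k)$ is the address of a node whose $j$th record bit is 1. This hypergraph is contained in $\ell$ disjoint copies of the one in Lemma D.1, so it is sparse. It therefore has an induced copy in $G$.

The network must retrieve the number $\tau$ of any of the $\ell kn\le A\Lambda$ vertices in this copy. Apply Lemma B.1 with $\psi=1-\chi$ and the intervals $[\tau,\tau+1]$. On such an interval $\psi(x)=x-\tau$. So the output $x$ of that lemma gives $\tau=x-\psi(x)$ exactly. Splitting a vertex number into a row and a column takes $O(A)$ further weights. One retrieval thus costs $O(A+\Lambda)$ weights and $O(\Lambda)$ layers.

Given the address of a node, the network reads its record by $\ell k$ parallel retrievals and $\ell$ evaluations of $\chi$. It starts at the root and follows the binary digits of $i$ to a leaf. This takes $O(\log n)$ records. $\square$

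Take $A=\lceil W/\log^4W\rceil$ and $\Lambda=\lceil L/\log^4W\rceil$, and let $n$ be the largest admissible power of two. Then $n\ge WL/\log^{10}W$ for large $W$. In Lemma A.1, use the table of Lemma D.2 at each of the $O(\log W)$ levels with $2^{jd}\le N$. The resulting network has $O(W/\log W)$ weights and $O(\Lambda\log W)=o(L)$ layers. Its error is $O(n^{-\gamma r/d})$. This proves the upper bound.

### D.3 The growth of the sequence

We choose the $\tau_v$ so that, for a network of a given size, all sufficiently late terms behave like successively larger infinite elements. This is the idea of fast sequences in [19].

For each $W$, Section D.4 uses a finite family $\mathcal Q_W$ of integer polynomials. We check there that it depends only on $W,\gamma,\eta$ and $\tau_1,\dots,\tau_W$. Choose $\tau_v$ inductively so that
$$\tau_v>2K(2\tau_{v-1})^K,$$
where $K\ge1$ bounds the degree and the sum of absolute coefficients of every polynomial in $\mathcal Q_1,\dots,\mathcal Q_{v-1}$.

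**Lemma D.3.** *Let $Q\in\mathcal Q_W$ be nonzero. Assign to its variables distinct vertices $v>W$, and substitute for each variable a number in $[\tau_v/2,2\tau_v]$. Order monomials lexicographically, with larger vertices more significant. Then the value of $Q$ is nonzero and has the sign of its leading coefficient.*

*Proof.* Compare another monomial with the leading one. Let $v$ be the largest vertex at which their exponents differ, and let $K$ be the constant used to choose $\tau_v$. All substituted values are at least 1, so the ratio of the two monomials is at most
$$\frac{(2\tau_{v-1})^K}{\tau_v/2}<\frac1K.$$
Thus every such ratio is less than the reciprocal of the sum of absolute coefficients of $Q$. The leading coefficient is a nonzero integer, so the leading term dominates all the others together. $\square$

### D.4 The lower bound on the error

Consider an $N$-table with $W$ weights and $L\le W$ layers, where $N\le W^{2\gamma+1}$. We prove that
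$$N=O\big((WL)^\gamma\log W\big).\tag{13}$$
Lemma A.2 then gives $E_\sigma(W,L)\ge c\,((WL)^\gamma\log W)^{-r/d}$.

Fix a weight vector $w$. A *site* is again a pair consisting of an input and a hidden unit. A site with activation $\sigma$ *hits* $p\in S$ if its pre-activation lies in $(p-1,p+1)$.

**Step 1: few vertices are reached.** We claim that the supports of all points hit lie in a set $V\supset\{1,\dots,W\}$ of size at most
$$D=W+kWL.$$

Start with $V=\{1,\dots,W\}$ and go through the layers. Suppose that $V$ contains the supports of all points hit in earlier layers. The output of each earlier site is $0$, $y$ or $y+\eta(1\pm(y-p))$, where $y$ is its pre-activation. Hence each current pre-activation is a polynomial with rational coefficients in $w$ and in the numbers $\tau_v$ with $v\in V$, $v>W$. It involves at most $kW$ of these numbers.

Up to renaming variables, only finitely many polynomials arise in this way, over all architectures with $W$ weights and all inputs below $W^{2\gamma+1}$. They depend only on $W,\gamma,\eta$ and $\tau_1,\dots,\tau_W$.

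Consider a current site $s$ that hits a point $p$ whose support is not contained in $V$. Let $v(s)$ be the largest vertex of that support outside $V$. Put
$$y'_s=y_s-\sum_{v\in V\cap\operatorname{supp}p}\tau_v.$$
Since $\tau_v>4\tau_{v-1}$, we have $y'_s\in[\tau_{v(s)}/2,\,2\tau_{v(s)}]$. The number $y'_s$ is again a polynomial, from a finite list, in $w$ and in the $\tau_v$ with $v\in V$, $v>W$.

Suppose that $W+1$ sites had distinct vertices $v(s)$. Regard the numbers $\tau_v$ just mentioned as indeterminates $T$. The $W+1$ polynomials $y'_s$ in the $W$ variables $w$ are algebraically dependent over $\mathbb Q(T)$. So there is a nonzero integer polynomial $Q$ with
$$Q(T,y'_{s_0},\dots,y'_{s_W})\equiv0.$$
Include one such $Q$ in $\mathcal Q_W$ for each of the finitely many possible tuples of polynomials. At the true values, the arguments of $Q$ correspond to distinct vertices greater than $W$. This contradicts Lemma D.3.

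There are therefore at most $W$ distinct vertices $v(s)$. Add them to $V$ and repeat the argument. Each support has at most $k$ elements, so after $k$ rounds $V$ contains all supports hit in this layer. This proves the claim. Enlarge $V$ to exactly $D$ elements.

**Step 2: only the induced hypergraph matters.** Let $\sigma_V$ be the activation (3) that keeps only the bumps with support in $V$. At the weight vector $w$, replacing $\sigma$ by $\sigma_V$ does not change the computation on any of the $N$ inputs.

The *shape* of $V$ is the hypergraph that $G$ induces on $V$, with the vertices renumbered $1,\dots,D$ in increasing order. Let $\mathcal T(V)\subset\{0,1\}^N$ be the set of tables that the architecture realizes with activation $\sigma_V$ and arbitrary weights. We claim that $\mathcal T(V)$ depends only on the shape.

Fix a shape and a table $b$. The statement $b\in\mathcal T(V)$ is a first-order formula over the real field. Its free variables are the $D-W$ numbers $\tau_v$ with $v\in V$, $v>W$, in increasing order. Its coefficients are rational and depend on the sequence only through $\tau_1,\dots,\tau_W$. By the Tarski–Seidenberg theorem, it is equivalent to a Boolean combination of sign conditions on integer polynomials in these variables.

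Include these polynomials in $\mathcal Q_W$, for all the finitely many architectures, values of $L$ and $N$, shapes and tables. By Lemma D.3, their signs are the same for every $V$ of the given shape. This proves the claim.

**Step 3: counting.** By sparsity, the number of shapes is at most
$$(D^k+1)^{30kD^\gamma}=2^{O((WL)^\gamma\log W)}.$$
Each $\sigma_V$ has $O(D^\gamma)=W^{O(1)}$ pieces. So Lemma A.3 gives $|\mathcal T(V)|\le2^{O(WL\log W)}$.

By Step 1, each of the $2^N$ tables lies in some $\mathcal T(V)$. By Step 2, there is at most one such set for each shape. Hence
$$2^N\le2^{O((WL)^\gamma\log W)}\cdot2^{O(WL\log W)},$$
which proves (13).

Finally, taking $L=W$ in the two error bounds and applying Theorem 3.1 gives $\alpha(\sigma)=2\gamma$. $\square$
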